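# REVERSIBLE COLLISIONS AS IN-CONTEXT MAPS: UNIVERSALITY AND SHARP COLLISION COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stochastic jump transformer with elastic jumps and symmetric rates conserves momentum and energy and obeys an H-theorem. We prove that these are its only limitations on the population law. On every compact set of phase-space densities, the uniform closure of such networks consists exactly of the continuous maps that preserve momentum and energy and do not increase $H$. Only the collision rate is learned: the gas is isolated and no force acts on it. We also determine how many collisions a transformation requires. Suppose two velocity densities have equal momentum and energy, $L^1$ distance $D$, and entropy gap $\gamma$. The least number of collisions per particle that carries the first arbitrarily close to the second is $D+D^2/\gamma$, up to absolute constants, in every dimension $d\ge2$. A matching law holds over long times for the Boltzmann equation on the torus with local collisions. Consequently, every lower semicontinuous Lyapunov functional common to all reversible kernels is a function of $H$ and the conserved quantities.

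## 1 INTRODUCTION

We determine which transformations of a gas can be produced by reversible elastic binary collisions, and how many collisions each one takes. The question comes from the stochastic jump transformer (Anonymous, 2027), in which attention assigns rates to random pair interactions. That work proves universality for unconstrained jumps. It separately shows that elastic jumps with symmetric rates conserve momentum and energy and dissipate entropy, and proposes such blocks as reusable parts of physical models. Its universality constructions do not respect this structure, so they leave open what the physical blocks can represent.

One might expect very little. A symmetric rate multiplies a collision and its inverse by the same factor. It sets the speed of each reaction $v+w\rightleftharpoons v'+w'$, but the current density sets the direction. This is a continuum of sign constraints, of which the H-theorem is a single integral. For linear Markov chains, the analogous constraints make every convex divergence monotone. We show that for Boltzmann collisions only $H$ survives.

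**Related work.** Transformers are universal for continuous in-context maps (Furuya et al., 2025), and pushforward models approximate broad classes of measure-to-measure operators (Furuya et al., 2026). These results impose no collision structure. The closest kinetic result is due to Basile et al. (2025), who join any two laws of finite energy and entropy by a path of finite large-deviation cost. Their perturbed kernels need not be reversible, so $H$ may move in either direction. With detailed balance, linear processes obey a whole family of second laws (Lostaglio & Korzekwa, 2021), and finite nonlinear reaction networks have many rate-independent Lyapunov functions (Gorban, 2019). Himeoka et al. (2025) control finite networks through symmetric rates, in regions where the sign constraints leave every direction available. McKean (1963) and Vedenyapin (1977) studied the uniqueness of $H$ among functionals of integral form.

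The lower bound in our cost law is the thermodynamic speed-limit argument (Shiraishi et al., 2018; Van Vu & Saito, 2022). For linear jump processes, such bounds can be attained by controlling the forces (Dechant, 2022). Our contribution is the upper bound, with no force available. Its proof adapts ideas from quantum information and thermodynamics: a ladder that stores work (Skrzypczyk et al., 2014), and a catalyst that holds all intermediate stages of a conversion (Duan et al., 2005). There, externally supplied catalysts can reduce many second laws to one (Müller, 2018). Here the gas must build its own catalyst.

**Results.** Theorem A identifies the uniform closure of reversible jump transformers. Theorem B gives the reachable densities of the homogeneous Boltzmann equation and their collision cost. Theorem B′ does the same with free transport and local collisions. Section 4 deduces the uniqueness of the H-theorem without any assumption of integral form.

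### 1.1 Reversible rates and the entropy order

Fix $d\ge2$. A collision is a triple $c=(v,w,\sigma)\in\mathbb R^d\times\mathbb R^d\times\mathbb S^{d-1}$. We use the measure $dc=dv\,dw\,d\sigma$, where $d\sigma$ is the uniform probability. The *vertices* of $c$ are

$$v_1=v,\qquad v_2=w,\qquad v_{3,4}=\frac{v+w}2\pm\frac{|v-w|}2\sigma .$$

A subscript $i\in\{1,2,3,4\}$ on a function denotes evaluation at $v_i$. The measure $dc$ is invariant under *exchange*, which reorders the vertices as $(v_2,v_1,v_4,v_3)$, and under *reversal*, which reorders them as $(v_3,v_4,v_1,v_2)$. A *reversible rate* is a bounded measurable $\lambda(t,c)\ge0$ invariant under both. It defines

$$\partial_tf=Q_\lambda(f),\qquad Q_\lambda(f)(v)=\int\lambda\,(f_3f_4-f_1f_2)\,dw\,d\sigma. \tag{1}$$

Phase space is $E=\mathbb T^d\times\mathbb R^d$, with unit spatial volume. Free flight is $S_tf(x,v)=f(x-tv,v)$. On either $\mathbb R^d$ or $E$, write

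$$U(f)=\int(1,v,|v|^2)f,\qquad H(f)=\int f\log f,\qquad \|f\|=\int(1+|v|^2)|f|.$$

Let $\mathcal D$ be the probability densities with finite energy and finite $H$, with the metric given by $\|\cdot\|$. Let $M_f$ be the spatially uniform Maxwellian with $U(M_f)=U(f)$. It is the unique minimizer of $H$ under that constraint. Define the *entropy order* by

$$g\preceq f\iff U(g)=U(f)\ \text{ and }\ H(g)\le H(f).$$

### 1.2 The reversible jump transformer

We use the physical law-level block of Anonymous (2027, Section 4). Given $f\in\mathcal D(E)$ and a step $h$, stream to $\bar f=S_hf$. Draw two independent particles $(x,v),(y,w)$ from $\bar f$ and a Haar rotation $O\in SO(d)$. The proposed jump keeps the positions and the mean velocity, and replaces $v-w$ by $O(v-w)$. It is accepted with probability $1-e^{-h\lambda_\vartheta}$.

The rate $\lambda_\vartheta$ comes from an attention module with bounded nonnegative output. The module reads the time, the proposal, and the context $\bar f$, with input velocities clipped to a ball. Its output is averaged over exchange of the particles and over reversal of the jump, which replaces $O$ by $O^{-1}$.

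The block returns the law of the first particle. A *reversible jump transformer* is a finite composition of these blocks with one shared module. We write $F_\Theta$ for its population map.

## 2 WHICH MAPS CAN REVERSIBLE COLLISIONS REPRESENT?

**Theorem A (Universality under conservation and reversibility).** *Let $K\subset\mathcal D(E)$ be compact and let $G:K\to\mathcal D(E)$. The following are equivalent:*

*(i) $G$ is continuous and $G(f)\preceq f$ for every $f\in K$.*

*(ii) For every $\varepsilon>0$ there is a reversible jump transformer with $\sup_{f\in K}\|F_\Theta(f)-G(f)\|<\varepsilon$.*

*The token embedding dimension and the number of heads can be bounded in terms of $d$ alone.*

**Interpretation.** Both the transport and the jump map are fixed, and every layer obeys the conservation laws and the H-theorem exactly. Even so, one network reproduces any continuous operator compatible with those laws. The operator need not come from a kinetic equation. It may create spatial structure or a thin beam, provided it does not increase the relative entropy to equilibrium.

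**How the approximation is realized.** There are four steps.

1. A rate that oscillates finely in velocity splits one gas into many interleaved copies, which behave as internal labels.
2. On a small set of labels, the gas uses its own disequilibrium to build a *ladder* of copies $e^{r\eta}f$, with $r$ an integer.
3. The other labels are converted from $f$ to $g$ one after another. A move against the sign constraint is paired with a partner that descends the ladder. A favorable move lifts a partner. The inequality $H(g)<H(f)$ ensures that more is lifted than lowered, so the ladder is maintained exactly.
4. Long free flight makes the local mass, momentum, energy, and entropy nearly independent of position. This reduces the problem on $E$ to the homogeneous one.

The network recovers its input from a small set of positions where no collisions occur.

## 3 COLLISION COST: THE PRICE OF A SMALL ENTROPY GAP

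The expected number of collisions of one particle along a solution of (1) is

$$\mathcal N=\iint\lambda f_1f_2\,dc\,dt.$$

We call this the *cost*. Let $\mathcal N_\varepsilon(f,g)$ be its infimum over reversible rates whose solution from $f(0)=f$ satisfies $\|f(1)-g\|<\varepsilon$, with $\inf\emptyset=\infty$. The horizon is immaterial, since time can be rescaled. Put

$$\Gamma(D,\gamma)=D+\frac{D^2}{\gamma},$$

with $\Gamma(0,0)=0$ and $\Gamma(D,0)=\infty$ for $D>0$.

**Theorem B (Sharp collision cost).** *Let $f,g\in\mathcal D(\mathbb R^d)$. Then $\mathcal N_\varepsilon(f,g)<\infty$ for every $\varepsilon>0$ if and only if $g\preceq f$. In that case, with $D=\|f-g\|_1$ and $\gamma=H(f)-H(g)$,*

$$\tfrac16\,\Gamma(D,\gamma)\le\lim_{\varepsilon\downarrow0}\mathcal N_\varepsilon(f,g)\le2160\,\Gamma(D,\gamma).$$

*Continuous, compactly supported rates suffice.*

For a positive gap, the cost stays bounded as the accuracy increases. Up to the constants, it does not depend on the dimension or on the tails, supports, or smoothness of the densities. Distinct densities with the same $U$ and $H$ can be converted into each other in both directions, at a cost that diverges with the accuracy. Exact arrival is impossible in general, because a bounded rate gives $f(1)\ge e^{-\|\lambda\|_\infty}f$.

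**Local collisions.** On $E$, consider mild solutions of

$$\partial_tf+v\cdot\nabla_xf=\frac{Q_{\lambda(t,x,\cdot)}(f)}{1+\rho},\qquad\rho(t,x)=\int f\,dv, \tag{2}$$

with $\lambda$ bounded, measurable, and reversible at each $x$. The denominator, as in DiPerna & Lions (1989), makes the equation globally well posed in $L^1$. Each solution also solves the ordinary Boltzmann equation with the bounded reversible kernel $\lambda/(1+\rho)$. We compute its cost with that kernel, integrating over $x$. Define $\mathcal N_{T,\varepsilon}(f,g)$ as above, with horizon $T$, and set

$$D_\infty=\iiint|f(x,v)-g(y,v)|\,dx\,dy\,dv .$$

**Theorem B′ (The cost with free transport).** *Let $f,g\in\mathcal D(E)$. If $g\not\preceq f$, there is $\varepsilon>0$ with $\mathcal N_{T,\varepsilon}(f,g)=\infty$ for all $T$. If $g\preceq f$, then for every $\varepsilon>0$ the cost is finite for all large $T$, and*

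$$\tfrac16\,\Gamma(D_\infty,\gamma)\le\lim_{\varepsilon\downarrow0}\liminf_{T\to\infty}\mathcal N_{T,\varepsilon}\le\lim_{\varepsilon\downarrow0}\limsup_{T\to\infty}\mathcal N_{T,\varepsilon}\le2160\,\Gamma(D_\infty,\gamma),$$

*where $\gamma=H(f)-H(g)$.*

## 4 PHYSICAL STRUCTURE AND THE UNIQUENESS OF THE H-THEOREM

**Corollary.** *Let $\Phi:\mathcal D(\mathbb R^d)\to(-\infty,\infty]$ be lower semicontinuous. Suppose it is nonincreasing along (1) for every time-independent, continuous, compactly supported reversible rate. Then $\Phi(f)$ is a function of $U(f)$ and $H(f)$ alone, nondecreasing in $H(f)$.*

*Proof.* Let $g\preceq f$. Approximate the rates of Theorem B uniformly by rates that are piecewise constant in time. By Lemma A.1 and (5), we obtain endpoints $g^n\to g$ with $\Phi(g^n)\le\Phi(f)$. Hence $\Phi(g)\le\Phi(f)$. If $H(g)=H(f)$, the roles can be exchanged. □

No locality, convexity, or additivity is assumed. Any other lower semicontinuous monotone quantity must therefore depend on special properties of the kernel.

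## 5 PERSPECTIVE: WHAT HARD CONSTRAINTS COST

For population maps, building conservation and reversibility into each jump excludes only the operators that violate the corresponding macroscopic laws. The price is a collision count of order $D^2/\gamma$ when the target is nearly isentropic.

Our rates depend on absolute velocities and oscillate rapidly, so they are not cross sections of intermolecular potentials. We bound the mean number of collisions, but not the depth or width of the network. The results concern population densities at the law level. The corresponding classification of tagged transition kernels remains open.

## REPRODUCIBILITY STATEMENT

Appendices A–E contain the proofs. Beyond textbook analysis, they use the Bartle–Graves theorem and transformer universality, each stated where it is applied. There are no experiments.

## AI USE STATEMENT

This manuscript was produced by an AI system. Its proofs have not been refereed or formally verified.

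## REFERENCES

Anonymous. In-context maps as a collision operator: Stochastic jump transformer. Submitted to ICLR, 2027.

R. G. Bartle and L. M. Graves. Mappings between function spaces. *Trans. Amer. Math. Soc.*, 72:400–413, 1952.

G. Basile, D. Benedetto, L. Bertini, and D. Heydecker. Large time analysis of the rate function associated to the Boltzmann equation: Dynamical phase transitions. *arXiv:2501.00402*, 2025.

A. Dechant. Minimum entropy production, detailed balance and Wasserstein distance for continuous-time Markov processes. *J. Phys. A*, 55:094001, 2022.

R. J. DiPerna and P.-L. Lions. On the Cauchy problem for Boltzmann equations: Global existence and weak stability. *Ann. of Math.*, 130:321–366, 1989.

R. Duan, Y. Feng, X. Li, and M. Ying. Multiple-copy entanglement transformation and entanglement catalysis. *Phys. Rev. A*, 71:042319, 2005.

M. Erbar. A gradient flow approach to the Boltzmann equation. *arXiv:1603.00540*, 2016.

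T. Furuya, M. V. de Hoop, and G. Peyré. Transformers are universal in-context learners. In *ICLR*, 2025.

T. Furuya, N. H. Nelsen, and F. Cole. Universal approximation of measure-to-measure operators by pushforwards. *arXiv:2609.35483*, 2026.

R. Ger and J. Sikorska. Stability of the orthogonal additivity. *Bull. Polish Acad. Sci. Math.*, 43:143–151, 1995.

A. N. Gorban. New universal Lyapunov functions for non-linear reaction networks. *arXiv:1902.05351*, 2019.

Y. Himeoka, S. A. Horiguchi, N. Shiraishi, F. Xiao, and T. J. Kobayashi. Local stabilizability implies global controllability in catalytic reaction systems. *arXiv:2505.06834*, 2025.

M. Lostaglio and K. Korzekwa. Continuous thermomajorization and a complete set of laws for Markovian thermal processes. *arXiv:2111.12130*, 2021.

H. P. McKean. Entropy is the only increasing functional of Kac's one-dimensional caricature of a Maxwellian gas. *Z. Wahrscheinlichkeitstheorie*, 2:167–172, 1963.

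M. P. Müller. Correlating thermal machines and the second law at the nanoscale. *Phys. Rev. X*, 8:041051, 2018.

A. Pulvirenti and B. Wennberg. A Maxwellian lower bound for solutions to the Boltzmann equation. *Comm. Math. Phys.*, 183:145–160, 1997.

N. Shiraishi, K. Funo, and K. Saito. Speed limit for classical stochastic processes. *Phys. Rev. Lett.*, 121:070601, 2018.

P. Skrzypczyk, A. J. Short, and S. Popescu. Work extraction and thermodynamics for individual quantum systems. *Nature Commun.*, 5:4185, 2014.

T. Van Vu and K. Saito. Topological speed limit. *arXiv:2207.03319*, 2022.

V. V. Vedenyapin. On the uniqueness of Boltzmann's H-function. *Dokl. Akad. Nauk SSSR*, 233:765–768, 1977.

## A FLUXES, STABILITY, AND ENTROPY

### A.1 The equation in flux form

A *collision space* is a measure space together with a measure on quadruples of its points, invariant under exchange and reversal. We use three:

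- $\mathbb R^d$, with $dc$;
- $E$, with $dx\,dy\,dc$ and vertices $(x,v_1),(y,v_2),(x,v_3),(y,v_4)$;
- the labelled space of Appendix C.

Put $\Delta\varphi=\varphi_3+\varphi_4-\varphi_1-\varphi_2$ and $A_f=f_1f_2-f_3f_4$. As in Erbar (2016), define the divergence of an integrable *flux* $j$ on quadruples by

$$\int\varphi\operatorname{div}j=\int j\,\Delta\varphi .$$

It is the sum of the last two marginals of $j$ minus the first two. Hence $\|\operatorname{div}j\|_1\le4\|j\|_1$ and $Q_\lambda(f)=\frac14\operatorname{div}(\lambda A_f)$.

A *control* is any bounded measurable $k\ge0$ on times and quadruples. Let $\lambda$ be the sum of its four images under exchange and reversal. Since $A_f\Delta\varphi$ is invariant under both, the equation and cost for this reversible rate are

$$\partial_tf=\operatorname{div}(kA_f),\qquad\mathcal N=2\iint k\,(f_1f_2+f_3f_4). \tag{3}$$

We say $k$ has *frequency at most $\Lambda$* if $\int k\varphi_1\psi_2$ and $\int k\varphi_3\psi_4$ are at most $\Lambda\|\varphi\|_1\|\psi\|_1$, at all times and for all $\varphi,\psi\ge0$.

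**Lemma A.1 (Stability).** *Let $k$ have frequency at most $\Lambda$. It may depend on the current density if $\sup|k[f]-k[\tilde f]|\le\Lambda\|f-\tilde f\|_1$. For every initial probability density of finite energy, (3) has a unique global solution. It is nonnegative and conserves $U$. Every absolutely continuous path $\tilde f$ with $\|\tilde f\|_1\le2$ satisfies*

$$\sup_{t\le T}\|f-\tilde f\|_1\le e^{C\Lambda T}\Big(\|f(0)-\tilde f(0)\|_1+\int_0^T\|\partial_t\tilde f-\operatorname{div}(kA_{\tilde f})\|_1\,dt\Big). \tag{4}$$

*Proof.* The vector field is $C\Lambda$-Lipschitz on the ball of radius two in $L^1$. Its loss term is $f$ times a bounded function, so positivity is preserved. Mass conservation then gives global existence. Conservation of pair energy gives $\|\operatorname{div}(kA_f)\|\le C\Lambda\|f\|_1\|f\|$, so $U$ is conserved. Gronwall's lemma gives (4). □

We call the integral in (4) the *residual* of $\tilde f$. The same argument solves (2) in mild form, because $X\mapsto Q_\lambda(X)/(1+\|X\|_1)$ is globally Lipschitz on $L^1(\mathbb R^d)$.

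It suffices to approximate targets in $L^1$. Indeed, nonnegative $g,\tilde g$ with $U(g)=U(\tilde g)$ satisfy

$$\|g-\tilde g\|=2\|(g-\tilde g)_+\|\le2(1+r^2)\|g-\tilde g\|_1+2\|g\mathbf 1_{|v|>r}\|. \tag{5}$$

The last term tends to zero as $r\to\infty$, uniformly on compact sets of targets.

Call $\log(f_1f_2/f_3f_4)$ the *affinity* of a quadruple.

**Lemma A.2 (Fluxes with positive affinity).** *Suppose $\partial_tf=\operatorname{div}J$ with $0\le J\le Cf_1f_2$, and the affinity is at least $\eta>0$ wherever $J>0$. Then $f$ solves (3) with a control bounded by $C/(1-e^{-\eta})$, and $\mathcal N\le2(1+2/\eta)\iint J$.*

*Proof.* Take $k=J/A_f$ on $\{J>0\}$ and zero elsewhere. On that set, $(f_1f_2+f_3f_4)/A_f\le\coth(\eta/2)\le1+2/\eta$. □

### A.2 Truncated entropy and regular targets

Let $\mathfrak h(s)=s\log s$ and

$$\mathfrak h_R(v,s)=\max_{|r|\le R}\big[s(r-|v|^2)-e^{r-|v|^2-1}\big],\qquad H_R(f)=\int\mathfrak h_R(v,f).$$

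Then $\mathfrak h_R\uparrow\mathfrak h$, and $f\mapsto\mathfrak h_R(\cdot,f)$ is Lipschitz from $\|\cdot\|$ to $L^1$. Thus $H=\sup_RH_R$ is lower semicontinuous. On uniformly bounded nonnegative functions, $f\mapsto\mathfrak h(f)$ is continuous from $\|\cdot\|$ to $L^1$, since $|\mathfrak h(f)|\le(C+|v|^2)f+e^{-|v|^2}$ there.

Suppose $f,\tilde f\ge0$ have bounded mass and finite entropy, agree outside a fixed ball, and differ by at most a fixed constant. Then

$$|H(f)-H(\tilde f)|\le C\|f-\tilde f\|_1^{1/2}. \tag{6}$$

This follows from Cauchy–Schwarz and the bound $|\mathfrak h(s)-\mathfrak h(\tilde s)|\le C|s-\tilde s|^{1/2}(1+s+\tilde s)^{1/2}$, valid for bounded $|s-\tilde s|$.

Below, a *family* is a continuous map from a compact metric space $P$ into $\mathcal D$. We often omit the parameter $p$. A family $g$ is *regular* if $c_0M_g\le g\le C_0$ for positive constants independent of $p$.

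**Lemma A.3 (Regular targets).** *Let $g\preceq f$ be families. There are regular families $g^\varepsilon\preceq g$ converging uniformly to $g$. On any compact parameter set where $f\ne M_f$, each $g^\varepsilon$ admits $R$ and $\gamma>0$ with $H_R(f)\ge H(g^\varepsilon)+\gamma$.*

*Proof.* Let $\mathsf P_t$ be the Ornstein–Uhlenbeck semigroup in $v$ with equilibrium $M_g$, combined on $E$ with heat flow in $x$. It preserves $U(g)$ and does not increase the entropy relative to $M_g$. Set $g^\varepsilon=(1-\varepsilon)\mathsf P_\varepsilon g+\varepsilon M_g$.

The Gaussian kernel gives regularity and joint continuity in $(\varepsilon,g)$. Convexity gives $H(g^\varepsilon)\le(1-\varepsilon)H(g)+\varepsilon H(M_g)$, which is less than $H(f)$ when $f\neq M_f$. The open sets $\{H_R(f)>H(g^\varepsilon)+1/R\}$ increase with $R$ and cover the compact parameter set. □

### A.3 The necessary conditions and the lower bounds

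**Lemma A.4 (Entropy inequality).** *Solutions of (1) with data in $\mathcal D$ satisfy*

$$\Sigma:=\frac14\iint\lambda A_f\log\frac{f_1f_2}{f_3f_4}\le H(f(0))-H(f(T)).$$

*The same holds for (2), with rate $\lambda/(1+\rho)$ and an integral over $x$.*

*Proof.* Let $\ell=\log f+1+|v|^2$, and let $\varphi$ be $\ell$ clipped to $[-R,R]$. Then $\partial_s\mathfrak h_R(v,f)=\varphi-|v|^2$. The chain rule, along characteristics for (2), gives

$$\frac d{dt}H_R(f)=\frac12\int_{A_f>0}\lambda A_f\,\Delta\varphi .$$

On $\{A_f>0\}$ we claim $\varphi_3+\varphi_4\le2(|\varphi_1|+|\varphi_2|)$. If $\ell_3$ or $\ell_4$ is below $-R$, the left side is nonpositive. If $\ell_1$ or $\ell_2$ exceeds $R$, the right side is at least $2R$. Otherwise,

$$\varphi_3+\varphi_4\le\ell_3+\ell_4<\ell_1+\ell_2\le\varphi_1+\varphi_2.$$

Hence $A_f\Delta\varphi\le3f_1f_2(|\varphi_1|+|\varphi_2|)$ on this set, and $\frac d{dt}H_R\le C\int f|\varphi|$.

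The bounds $e^{\varphi-|v|^2-1}\le f+e^{-|v|^2}$ and $f\varphi_-\le e^{-|v|^2}$ give $\int f|\varphi|\le H_R(f)+C$. By Gronwall's lemma and monotone convergence, $\int f|\ell|$ is bounded on $[0,T]$. Now let $R\to\infty$, using Fatou's lemma with the integrable majorant $3\lambda f_1f_2(|\ell_1|+|\ell_2|)$. □

*Proof of necessity and the lower bounds in Theorems B and B′.* Conservation of $U$, Lemma A.4, and lower semicontinuity show that every limit $g$ of endpoints satisfies $g\preceq f$.

Let $V=\iint\lambda|A_f|$. Clearly $V\le2\mathcal N$. The inequality $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ and Cauchy–Schwarz give $V^2\le4\mathcal N\Sigma$.

Suppose the endpoint is within $\varepsilon$ of $g$. Lower semicontinuity gives $\Sigma\le\gamma+o(1)$ as $\varepsilon\downarrow0$, uniformly over rates and horizons. For (1), $V\ge D-\varepsilon$. For (2), Duhamel's formula gives $V\ge\|S_Tf-g\|_1-\varepsilon$, and $\|S_Tf-g\|_1\to D_\infty$ by Lemma D.1. Finally, $\max\{D/2,\,D^2/(4\gamma)\}\ge\Gamma(D,\gamma)/6$. □

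## B COLLISION FLUXES BETWEEN TWO DENSITIES

We first ignore the sign constraints and join two densities by a flux of small mass. With $z=w-v$, the vertices of a collision are

$$v,\quad v+a+b,\quad v+a,\quad v+b,\qquad a,b=\tfrac12(z\pm|z|\sigma).$$

Here $a\perp b$, and every orthogonal pair occurs. Let $\mathcal I=\operatorname{span}(1,v,|v|^2)$. For $m\in\mathbb R^{d+2}$, let $\pi[m]$ be the unique function in $\mathbf 1_{|v|<1}\mathcal I$ with $U(\pi[m])=m$.

### B.1 Inverting the divergence

**Lemma B.1 (Approximate invariants).** *(a) A distribution on a ball with $\partial_a\partial_b\varphi=0$ for all $a\perp b$ belongs to $\mathcal I$.*

*(b) A continuous $\varphi$ on $\mathbb R^d$ with $|\Delta\varphi|\le1$ is within uniform distance $5$ of $\mathcal I$.*

*Proof.* (a) For $i\ne l$ we have $\partial_i\partial_l\varphi=0$ and $\partial_i^2\varphi=\partial_l^2\varphi$. Thus all third derivatives vanish and the Hessian is a constant multiple of the identity.

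(b) We use Hyers' rescaling argument, as in Ger & Sikorska (1995). Assume $\varphi(0)=0$. The even part $e$ and odd part $o$ of $\varphi$ also satisfy the hypothesis. Each is therefore additive on orthogonal pairs up to an error of $1$. Given $x$, choose $y\perp x$ with $|y|=|x|$.

The collision $(x,-x)\to(x',-x')$ gives $|e(x)-e(x')|\le\frac12$ whenever $|x|=|x'|$. Comparing with $e(x+y)$ gives $|e(\sqrt2x)-2e(x)|\le2$. The orthogonal decomposition $2x=(x+y)+(x-y)$ gives $|o(2x)-2o(x)|\le3$.

Hence $2^{-n}e(2^{n/2}x)$ and $2^{-n}o(2^nx)$ converge uniformly, to limits within $2$ of $e$ and within $3$ of $o$. These limits are continuous and annihilated by $\Delta$. By (a), they belong to $\mathcal I$. □

For an open ball $B$, let $V_B=\{u\in L^\infty(B):U(u)=0\}$.

**Lemma B.2 (A right inverse).** *Each $u\in V_B$ equals $\operatorname{div}j(u)$ for a flux with all vertices in $B$, where*

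$$\|j(u)\|_\infty\le C_B\|u\|_\infty,\qquad\|j(u)\|_1\le C_B\|u\|_1.$$

*The map $u\mapsto j(u)$ is continuous for the $L^1$ norms.*

*Proof.* Every point of $\bar B$ is a vertex of a nondegenerate rectangle whose other vertices lie in $B$. By compactness, there are a finite Borel partition $\{B^i\}$ of $B$ and smooth probability densities $\kappa^i(z,\sigma)$, compactly supported in $\{a\ne0,\ b\ne0\}$, with the following property. For $v\in B^i$ and $(z,\sigma)\in\operatorname{supp}\kappa^i$, the other three vertices lie in a fixed compact subset of $B$.

Set $j^0(u)=-\sum_iu(v)\mathbf 1_{B^i}(v)\kappa^i(z,\sigma)$. The maps $z\mapsto a$ and $z\mapsto b$ have Jacobians $2^{-d}(1\pm\sigma\cdot z/|z|)$, which do not vanish on these supports. So $a$, $b$, and $z$ have smooth compactly supported laws under $\kappa^i$. It follows that

$$\operatorname{div}j^0(u)=u-\mathcal Tu,\qquad\mathcal Tu=\sum_i(u\mathbf 1_{B^i})*\varrho^i,\qquad\varrho^i\in C_c^\infty.$$

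The operator $\mathcal T:L^1(B)\to C_0(B)$ is compact and preserves $V_B$.

Let $\mathcal R\subset V_B$ be the set of divergences of bounded fluxes with vertices in $B$. It contains the closed, finite-codimensional subspace $(1-\mathcal T)V_B$, so it is closed.

Suppose a finite measure $\varphi$ on $B$ annihilates $\mathcal R\cap C_0(B)$. Test it on fluxes $\psi(v)\kappa(z,\sigma)$, with $\psi\in C_c^\infty(B)$ and $\kappa$ concentrating at a small pair $a\perp b$. Letting $a$ and $b$ shrink gives $\partial_a\partial_b\varphi=0$, so $\varphi\in\mathcal I$. By Hahn–Banach and closedness, $\mathcal R$ contains $V_B\cap C_0(B)$. It therefore contains every $\mathcal Tu$, and so $\mathcal R=V_B$.

A bounded linear surjection of Banach spaces has a continuous right inverse $\mathsf R$ with $\|\mathsf Ru\|\le C\|u\|$ in the respective norms (Bartle & Graves, 1952). Apply this to $\operatorname{div}$ with the $L^\infty$ norms, and take $j(u)=j^0(u)+\mathsf R(\mathcal Tu)$. □

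**Lemma B.3 (An absolute constant).** *For $u\in V_B$ and $\varepsilon>0$, there is a bounded flux of bounded support with $\operatorname{div}j=u$ and $\|j\|_1\le5\|u\|_1+\varepsilon$.*

*Proof.* The infimum of $\|j\|_1$ over such fluxes defines a seminorm $\|\cdot\|_*$ on $\bigcup_BV_B$. Choose a linear functional $\ell$ with $|\ell|\le\|\cdot\|_*$ and $\ell(u)=\|u\|_*$. Extend it to all bounded compactly supported functions through the projection $\psi\mapsto\psi-\pi[U(\psi)]$.

By Lemma B.2, $\ell$ is $L^1$-bounded on each ball, so it is represented by some $\varphi\in L^\infty_{\rm loc}$. Since $|\ell(\operatorname{div}j)|\le\|j\|_1$, we have $|\Delta\varphi|\le1$ almost everywhere. Mollifications of $\varphi$ satisfy this inequality everywhere. Lemma B.1(b) and $U(u)=0$ now give $\int\varphi u\le5\|u\|_1$. □

### B.2 Fluxes adapted to the initial density

Write $W_t$ for the flow of (1) with $\lambda\equiv1$.

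**Lemma B.4 (Positivity).** *For $f\in\mathcal D(\mathbb R^d)$ and $t>0$, $W_tf>0$ almost everywhere.*

*Proof.* This is a qualitative form of the classical spreading argument (Pulvirenti & Wennberg, 1997). Let $Z_t$ be the set of density points of $\{W_tf>0\}$. For $s<t$, Duhamel's formula bounds $W_tf$ below by a positive multiple of the gain term of $W_sf$.

So for almost every rotation $O$, the associated elastic jump maps $Z_s\times Z_s$ into $Z_t\times Z_t$ up to a null set. By continuity in $L^1_{\rm loc}$, this holds for every $O$. The jump is an isometry of $\mathbb R^{2d}$ and preserves density points, so the inclusion is exact.

Thus $v,w\in Z_s$ implies that $Z_t$ contains the sphere with diameter $[v,w]$. If $Z_s$ contains a sphere of radius $r$, its chords of length $\sqrt2r$ show that $Z_t$ contains the concentric closed ball of radius $\sqrt2r$. Iterate over arbitrarily many intermediate times. □

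**Lemma B.5 (Adapted fluxes).** *Let $f$ be a family of almost everywhere positive densities on $\mathbb R^d$. Let $g$ be a regular family with $U(g)=U(f)$ and $H_R(f)\ge H(g)+\gamma$. For every $\varepsilon>0$ there are $N<\infty$ and fluxes $0\le j\le N$, $L^1$-continuous in $p$, that vanish unless all vertices lie in $\{|v|\le N,\ 1/N\le f\le N\}$. With $u=\operatorname{div}j$,*

$$f/N\le f+u\le Nf,\qquad\|f+u-g\|_1\le\varepsilon,\qquad H(f+u)\le H(f)-\gamma+\varepsilon .$$

*If $P$ is a point, we may also require $\|j\|_1\le5\|f-g\|_1+\varepsilon$.*

*Proof.* **A bounded perturbation.** For large $r$, set

$$\chi=\mathbf 1_{|v|<r}\min\{1,(2-f/r)_+\},\qquad u^0=\chi(g-f)-\pi[U(\chi(g-f))].$$

The function $1-\chi$ is supported in $\{|v|\ge r\}\cup\{f>r\}$, and the second set has measure at most $1/r$. Hence $\int(1-\chi)|\psi|\to0$, uniformly in $p$ and in $\psi$ from any compact subset of $L^1$. In particular, the correction $\pi[\cdot]$ tends to zero uniformly and $u^0\to g-f$ in $L^1$. By convexity,

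$$H(f+\chi(g-f))-H(f)\le\int\chi\,\big(\mathfrak h(g)-\mathfrak h_R(\cdot,f)\big)=H(g)-H_R(f)+o(1).$$

By (6), the correction changes this by $o(1)$. On $\{|v|<r\}$ we have $f+\chi(g-f)\ge\min\{g,r\}$. Fix $r$ so large that $u^0$ meets the distance and entropy requirements with room to spare, and $f+u^0\ge c>0$ on $\{|v|<r\}$.

Lemma B.2 gives a uniformly bounded, $L^1$-continuous family $j^0$ with $\operatorname{div}j^0=u^0$ and vertices in $B=\{|v|<r\}$.

If $P$ is a point, take $j^0$ from Lemma B.3 instead. Its vertices may lie in a larger ball, where we still need a lower bound. Repeat the preceding construction with a radius exceeding that of this ball, and let $B$ be the new ball. Mix the resulting perturbation and flux into $u^0,j^0$ with a small positive weight. The distance and entropy requirements are convex, the flux mass changes arbitrarily little, and now $f+u^0\ge c>0$ on all of $B$.

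In both cases, replace the negative part of $j^0$ by its reversal. This makes $j^0\ge0$ without changing its divergence or its $L^1$ norm.

**Removing extreme densities.** Let $\omega=\omega_n(f)$, where $\omega_n$ is Lipschitz with values in $[0,1]$, equals one on $[2/n,n/2]$, and vanishes outside $[1/n,n]$. Set $j=j^0\omega_1\omega_2\omega_3\omega_4$. By positivity and compactness, the measure of $B\cap\{\omega<1\}$ tends to zero uniformly in $p$.

On bounded sets of $z$, the images of $dz\,d\sigma$ under $a$, $b$, and $z$ are finite and absolutely continuous. Therefore

$$u=\operatorname{div}j=\omega\,(u^0+e),\qquad\|e\|_\infty\to0\ \text{ uniformly in }p,$$

with $e$ supported in $B$. Thus $u$ is uniformly bounded and tends to $u^0$ in $L^1$, so (6) controls the entropy. On $B$,

$$f+u=(1-\omega)f+\omega(f+u^0+e)\ge\min\{f,c/2\}$$

for large $n$. Since $u$ vanishes unless $1/n\le f\le n$, a sufficiently large $N$ gives all the stated bounds. □

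## C STEERING THE HOMOGENEOUS GAS

Give each particle a label $a\in[0,1]$. The space $\mathbb R^d\times[0,1]$ carries two kinds of quadruples.

- *True collisions* have vertices $(v_i,a_i)$ and measure $dc\,da_1\cdots da_4$.
- *Null collisions* have vertices $(v,a_1),(w,a_2),(v,a_3),(w,a_4)$ and measure $dv\,dw\,da_1\cdots da_4$.

We construct exact solutions $F(t,v,a)$ of (3) on this space and then remove the labels.

In Sections C.1 and C.2, let $f,j,u,N$ be as in Lemma B.5, and suppose $H(f+u)\le H(f)-\gamma$ with $\gamma>0$. A family of labelled solutions is *uniform* if it is continuous from $P$ to $C([0,T];L^1)$ and its controls have a common bound. All label sets below are independent of $p$.

### C.1 Building the ladder

**Lemma C.1 (Ladder).** *Let $\eta>0$, $n\in\mathbb N$, and $0<\delta<\frac12$. There is a uniform family of solutions starting from $F=f$, with cost at most $2\delta$, that uses only labels above $1-\delta$. At its final time, there are disjoint intervals $I_r\subset(1-\delta,1]$ of positive length with*

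$$F(v,a)=e^{r\eta}f(v)\qquad(a\in I_r,\ r=-n,\dots,n).$$

*Proof.* Split $(1-\delta,1]$ into three intervals $I^+,I^-,I^0$. For unit time, use the control $1/(4|I^-|^3)$ on true collisions with all labels in $I^-$. This produces $F=W_1f$ on $I^-$, at cost $|I^-|$.

We claim $W_1f\ne f$. Otherwise Lemma A.4 and continuity in time would give $A_f=0$. But convexity gives $\int j\,\Delta\log f=\int u\log f\le-\gamma$.

By compactness, there is $\kappa>0$ such that $(e^{-\kappa}f-W_1f)_+$ has mass bounded below uniformly in $p$. Normalize it to a probability density $\nu\le Cf$. Where $\nu>0$, the density on $I^+$ exceeds that on $I^-$ by a factor of at least $e^\kappa$.

We may assume $\eta\le\kappa/4$, since a longer ladder of spacing $\eta/l$ contains one of spacing $\eta$. Suppose $F=\mu f$ on a subinterval of $I^0$, for a constant $\mu>0$. Choose disjoint subintervals $I',I''$ of it, leaving a third subinterval untouched. For unit time, run the null flux

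$$\alpha f(v)\nu(w),\qquad\alpha=\mu|I''|\,|e^{\pm\eta}-1|.$$

For the plus sign, distribute its labels uniformly over $I'\times I^+\times I''\times I^-$. For the minus sign, use $I''\times I^+\times I'\times I^-$.

The density on $I''$ moves linearly from $\mu f$ to $\mu e^{\pm\eta}f$. On $I'$, $I^+$, and $I^-$, the density changes by at most a constant times $|I''|f$. Starting from $I^0$, repeat this operation $n$ times with each sign.

Choose each $I''$ sufficiently short. Then, throughout these finitely many steps, the first particle contributes at least $-\kappa/2$ to the affinity and its partner contributes at least $3\kappa/4$. The flux is at most a constant times $F_1F_2$. Lemma A.2 gives bounded controls, and the total cost of these steps is at most $\delta$ if the $\alpha$ are small enough. The paths are continuous in $p$ because $f$, $W_tf$, and $\nu$ are. □

### C.2 Converting the gas while maintaining the ladder

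**Lemma C.2 (Conversion).** *Let $m\ge\|j\|_1+\|u\|_1$ for all $p$, and put $\eta=\gamma/(5m)$. For $n$ large enough, continue from the final state of Lemma C.1 as follows. Keep the density at labels above $1-\delta$ fixed, and set*

$$F(t,v,a)=f(v)+s(t,a)u(v),\qquad s(t,a)=\min\{1,(t-a)_+/\delta\},$$

*for $0\le a,t\le1-\delta$. This is a uniform family of solutions with cost at most $6m+60m^2/\gamma$.*

*Proof.* At time $t>0$, the moving labels form the interval $\Omega=((t-\delta)_+,t)$, and $\partial_tF=\delta^{-1}u\mathbf 1_\Omega$. We construct a flux with divergence $u\mathbf 1_\Omega/|\Omega|$, mass at most $3m$, and affinity at least $\eta$. We then multiply it by $|\Omega|/\delta\le1$.

On $\Omega$, the variable $s$ is uniformly distributed over an interval $[0,s_*]\subset[0,1]$. Since $\int u=0$ and $H$ is convex,

$$\frac1{|\Omega|}\int_\Omega\int u\log F\,dv\,da=\frac{H(f+s_*u)-H(f)}{s_*}\le-\gamma. \tag{7}$$

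Below, "rung $r$" means a label distributed uniformly on $I_r$.

**Step 1: change the velocities.** Run each true collision $c$ with intensity $j(c)$. Place its first vertex on rung

$$r(c)=\lceil\Delta\log f(c)/\eta\rceil+1$$

and the other three on rung $0$. Its affinity $r(c)\eta-\Delta\log f$ lies in $[\eta,2\eta]$.

**Step 2: list the required transfers.** A *transfer* changes the label of one particle at fixed velocity. We need three kinds:

- at velocity $v_1(c)$, from rung $0$ to rung $r(c)$, with intensity $j(c)\,dc$;
- from rung $0$ to $a\in\Omega$, with intensity $u_+(v)\,dv\,da/|\Omega|$;
- from $a\in\Omega$ to rung $0$, with intensity $u_-(v)\,dv\,da/|\Omega|$.

Step 1 and the first kind together deposit $u$ on rung $0$ and leave all other rungs unchanged. The other two kinds move this deposit to $\Omega$. The total intensity of the transfers is at most $m$.

The *lift* $\ell$ of a transfer is $\log F$ at its destination minus $\log F$ at its origin. Using $\int j\,\Delta\log f=\int u\log f$ and (7), the integrated lift is

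$$\int j\,r(c)\eta\,dc+\frac1{|\Omega|}\int_\Omega\int u\log\frac Ff\,dv\,da\le-\gamma+2\eta m. \tag{8}$$

**Step 3: pay for each transfer.** Perform a transfer as a null collision with a partner whose velocity has law $f$. The partner moves from some rung $b$ to rung $b-q$, where $q=\lceil\ell/\eta\rceil+1$. The affinity $q\eta-\ell$ lies in $[\eta,2\eta]$.

By Lemma B.5, $|q|$ and $|r(c)|$ are bounded by an integer $\bar q$ depending only on $N$ and $\eta$. Let $q^+$ and $q^-$ be the integrals of the positive and negative parts of $q$ over all transfers. By (8) and the choice of $\eta$,

$$q^+-q^-\le-\gamma/\eta+4m=-m,\qquad q^+\le\bar qm. \tag{9}$$

Put $n_0=\bar q(2\bar q+1)$ and $n=n_0+2\bar q$. If $q>0$, choose $b$ uniformly from $\{1,\dots,n_0\}$. If $q\le0$, choose it uniformly from $\{-2\bar q,\dots,n_0\}$.

Descending partners cross only edges $(l,l+1)$ with $1-\bar q\le l\le n_0-1$. Across such an edge, the downward current is at most $q^+/n_0$. A partner ascending by $|q|$ crosses it from exactly $|q|$ of its possible starting rungs. The net upward current is therefore at least

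$$\frac{q^-}{n_0+2\bar q+1}-\frac{q^+}{n_0}\ge0.$$

The inequality holds because (9) gives $q^-n_0\ge q^+n_0+m\bar q(2\bar q+1)\ge q^+(n_0+2\bar q+1)$. Across every other edge, the net upward current is trivially nonnegative.

**Step 4: restore the ladder.** The partners' departure and arrival measures on the rungs have equal mass, at most $m$. By Step 3, the arrival measure stochastically dominates the departure measure. Their monotone coupling returns the partners by moves that never go up.

Perform each strictly downward move as a null collision with a spectator that enters and leaves on rung $0$. Give both velocities the law $f$. The affinity is at least $\eta$. These moves cancel the partners' contribution to the divergence at every velocity.

The fluxes in Steps 1, 3, and 4 have the required total divergence, and each has mass at most $m$. After multiplication by $|\Omega|/\delta$, all label densities are bounded. Lemma B.5 gives $j\le Cf_1f_2$, and shows that $|u|$ and the marginals of $j$ are at most $Cf$. Also $F\ge cf$ on every label used. Hence the total flux is at most $CF_1F_2$, uniformly in $p$ and $t$. Lemma A.2 gives bounded controls and cost at most $6m(1+2/\eta)=6m+60m^2/\gamma$. □

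At the final time, $F=f+u$ for $a\le1-2\delta$. The remaining labels carry mass $2\delta$, so

$$\|F-(f+u)\|_1\le4\delta. \tag{10}$$

Throughout both lemmas, $\|F-f\|_1\le\|u\|_1+2\delta$.

### C.3 Removing the labels

**Lemma C.3 (Labels can be encoded in velocity).** *Let $F^i$ be finitely many labelled solutions on $[0,T]$, with label-independent initial data and controls bounded by $\Lambda$. Let $g^i\in\mathcal D(\mathbb R^d)$ and $\beta>0$. There are unlabelled controls of frequency at most $2\Lambda$ whose solutions $f^i$, with the same initial data, satisfy*

$$\|f^i(T)-g^i\|_1\le\|F^i(T)-g^i\|_1+\beta,$$

$$\int_0^T\|f^i-f^l\|_1\,dt\le\int_0^T\|F^i-F^l\|_1\,dt+\beta\quad\text{for all }i,l.$$

*The cost of $f^i$ exceeds that of $F^i$ by at most $\beta$.*

*Proof.* **Null collisions become grazing collisions.** Let $b_\epsilon(c)$ be the indicator that $\sigma$ lies within $\epsilon$ of $(v-w)/|v-w|$, normalized so that $\int b_\epsilon\,d\sigma=1$. It is invariant under reversal. For every integrable $\Psi(v,w,a_1,\dots,a_4)$,

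$$\int b_\epsilon\,|\Psi(v_3,v_4,\cdot)-\Psi(v_1,v_2,\cdot)|\longrightarrow0. \tag{11}$$

This is clear for $\Psi\in C_c$. It extends by density, because the integral is at most $2\|\Psi\|_1$.

Write $k^0$ for the null part of a control, and $J^0=k^0A_F$ for its flux. Replace $k^0$ by $b_\epsilon k^0(v_1,v_2,\cdot)$ on true collisions. Apply (11) to $F(v,a_3)F(w,a_4)$ and to $J^0$. The new flux is asymptotic in $L^1$ to both $b_\epsilon J^0(v_1,v_2,\cdot)$ and $b_\epsilon J^0(v_3,v_4,\cdot)$. The first has the same incoming marginals as $J^0$, and the second has the same outgoing marginals.

By dominated convergence in time, the residual of $F$ tends to zero and its cost converges. Fix a small $\epsilon$. The resulting control $k$ uses only true collisions and satisfies $k\le\Lambda(1+b_\epsilon)$.

**Labels become a function of velocity.** Partition $\mathbb R^d$ into cubes of side $1/n$. Give the cubes independent uniform labels, and let $a(v)$ be the label of the cube containing $v$. For labelled functions and fluxes, set

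$$\varphi^{(n)}(v)=\varphi(v,a(v)),$$

$$\Psi^{(n)}(c)=\Psi(c,a(v_1),\dots,a(v_4))\,\mathbf 1\{\text{the four cubes are distinct}\}.$$

Then $\mathbb E\|\varphi^{(n)}\|_1=\|\varphi\|_1$ and $\mathbb E\|\Psi^{(n)}\|_1\le\|\Psi\|_1$. The law of large numbers gives $\|\varphi^{(n)}\|_1\to\|\varphi\|_1$ in mean.

For each of the four marginal operators $\mathsf m$, we claim

$$\mathbb E\,\|\mathsf m(\Psi^{(n)})-(\mathsf m\Psi)^{(n)}\|_1\longrightarrow0. \tag{12}$$

By the preceding bounds and symmetry, it suffices to treat $\Psi\in C_c$ and the first marginal. Fix $v$ and condition on $a(v)$. For almost every two collisions starting at $v$, the seven points consisting of $v$ and their other vertices are distinct. For large $n$ these points lie in distinct cubes, so the two integrands are conditionally independent. Hence $\int\Psi^{(n)}dw\,d\sigma$ has conditional variance tending to zero. Its conditional mean differs from $(\mathsf m\Psi)(v,a(v))$ by $o(1)$. Bounded convergence proves (12).

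Now $F^{(n)}$ has the same initial value as $F$. Moreover,

$$\partial_tF^{(n)}=(\partial_tF)^{(n)},\qquad k^{(n)}A_{F^{(n)}}=(kA_F)^{(n)}.$$

By (12), the expected residual of $F^{(n)}$ for the control $k^{(n)}$ is at most the residual from the first step plus $o(1)$. Its cost, and the distances in the statement, converge in mean to their labelled values.

The bound $k^{(n)}\le\Lambda(1+b_\epsilon)$ gives frequency at most $2\Lambda$, independently of $\epsilon$ and $n$. Use the same labels for all $i$. For small $\epsilon$ and then large $n$, one realization makes all these errors small. A small residual also keeps the mass of $F^{(n)}$ below two. Lemma A.1 transfers the estimates to the exact solutions. □

### C.4 Steering a compact family

**Proposition C.4 (Homogeneous steering).** *Let $g\preceq f$ be families in $\mathcal D(\mathbb R^d)$, and let $\varepsilon>0$. There are finitely many reversible rates $\lambda^i$ and continuous weights $\psi^i:P\to[0,1]$ such that the rate $\sum_i\psi^i(p)\lambda^i$ steers $f_p$ to within $\varepsilon$ of $g_p$ at time one. Each $\lambda^i$ is continuous and compactly supported in $(t,v_1,\dots,v_4)\in(0,1)\times\mathbb R^{4d}$.*

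*For a single pair with distance $D$ and gap $\gamma>0$, the cost can be made at most $36D+2160D^2/\gamma+\varepsilon$.*

*Proof.* By (5), an $L^1$ error $O(\varepsilon)$ suffices. The compact set $P_1=\{p:\|f_p-g_p\|_1\ge\varepsilon\}$ contains no Maxwellian source, because $g\preceq M_f$ forces $g=M_f$.

On $P_1$, replace $g$ by a regular target from Lemma A.3. First run $W_\tau$ on all labels. For small $\tau$, continuity of $H_R$ preserves a uniform entropy gap, and Lemma B.4 makes the new source positive. Now apply Lemmas B.5, C.1, and C.2. By (10), we obtain a uniform family $F^p$ on some $[0,T]$ that ends within $O(\varepsilon)$ of $g_p$. It stays within $\|f_p-g_p\|_1+O(\varepsilon)$ of $f_p$.

Choose a continuous $\zeta:P\to[0,1]$ that vanishes where $\|f_p-g_p\|_1\le\varepsilon$ and equals one where $\|f_p-g_p\|_1\ge2\varepsilon$. Use the path $F^p(\zeta(p)t)$ on $P_1$ and the constant path elsewhere. This is a uniform family on all of $P$, with endpoint error $O(\varepsilon)$. Its control bound $\Lambda$ and duration $T$ are now fixed.

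Cover $P$ by finitely many open sets on which $F^p$ and $g_p$ vary by at most $\beta$. Choose a parameter in each set and a subordinate partition of unity $\psi^i$. Lemma C.3 gives unlabelled controls $k^i$ and solutions $f^i$ for these parameters.

For the control $\sum_i\psi^i(p)k^i$, the path $\sum_i\psi^i(p)f^i$ has initial error at most $\beta$. Its residual is at most

$$C\Lambda\sum_{i,l}\psi^i(p)\psi^l(p)\int_0^T\|f^i-f^l\|_1\,dt\le C\Lambda(2T+1)\beta .$$

This control has frequency at most $2\Lambda$. For small $\beta$, Lemma A.1 gives endpoint error $O(\varepsilon)$ for every $p$.

Finally, approximate each $k^i$ boundedly and almost everywhere by nonnegative, continuous, compactly supported functions. Our solutions form a compact subset of $C([0,T];L^1)$, so their residuals tend to zero uniformly and their costs converge. Symmetrize as in (3) and rescale time.

For a single pair, the gap in Lemma C.2 can be taken arbitrarily close to $\gamma$. Lemma B.5 allows $m\le6D+o(1)$. The total cost is at most $\tau+2\delta+6m+60m^2/(\gamma-o(1))+o(1)$, which gives the stated bound. □

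Proposition C.4 and Section A.3 prove **Theorem B**. □

## D FREE FLIGHT AND LOCAL COLLISIONS

Fix an irrational $\theta\in(0,1)$. For a horizon $T$, set

$$X=S_{\theta T}f,\qquad Y=S_{-(1-\theta)T}\,g.$$

We fly from $f$ to $X$, convert $X$ to $Y$ by a short burst of collisions, and fly on to $g$. Irrationality prevents echoes between the two flights.

**Lemma D.1 (Phase mixing).** *(a) For $\varphi\in L^1(E)$, $\int S_t\varphi\,dv\to\iint\varphi$ in $L^1(\mathbb T^d)$ as $|t|\to\infty$, uniformly on compact sets of $\varphi$.*

*(b) As $T\to\infty$, $\int|X-Y|\,dv\to D_\infty$ in $L^1(\mathbb T^d)$. In particular, $\|S_Tf-g\|_1\to D_\infty$.*

*Proof.* All quantities are $1$-Lipschitz in the data for the $L^1$ norm, so we may assume the data lie in $C_c(E)$. Each integrand then has the form $\Psi(x-\theta Tv,\,x+(1-\theta)Tv,\,v)$ with $\Psi\in C_c$. Approximate $\Psi(x,y,v)$ by finite sums of terms $e^{2\pi i(k\cdot x+l\cdot y)}\psi(v)$. Unless $k=l=0$, we have $\theta k\ne(1-\theta)l$. The Riemann–Lebesgue lemma removes all other terms. □

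**Matching the local states.** Let $f$ be a family on $E$, let $g$ be a regular family with $U(g)=U(f)$, and fix $R$. Let $X',Y'\ge0$ be functions of $v$, where $Y'$ obeys the same pointwise bounds as $g$. Define

$$\operatorname{dev}(X',Y')=|U(X')-U(f)|+|U(Y')-U(f)|+|H_R(X')-H_R(f)|+|H(Y')-H(g)|.$$

Put $\rho=\int X'$ and $\widetilde Y=Y'+\pi[U(X')-U(Y')]$. If $\operatorname{dev}\le\beta$ and $\beta$ is small, then $\widetilde Y\ge0$ by regularity. Using (6), we obtain

$$\begin{gathered}|\rho-1|\le\beta,\qquad U(\widetilde Y)=U(X'),\qquad\|\widetilde Y-Y'\|_1\le C\beta,\\ H(X')-H(\widetilde Y)\ge H_R(f)-H(g)-C\beta^{1/2}.\end{gathered} \tag{13}$$

Free flight commutes with $\mathfrak h$, with $\mathfrak h_R$, and with velocity weights. So Lemma D.1(a) gives, uniformly over the family,

$$\int\operatorname{dev}\big(X(x,\cdot),Y(x,\cdot)\big)\,dx\longrightarrow0\qquad(T\to\infty). \tag{14}$$

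**Short bursts.** Suppose $\partial_sF=\mathcal Q(s,F)$ on $[0,1]$, where $\mathcal Q$ is bounded and uniformly Lipschitz on probability densities in $L^1(E)$. Run this operator at speed $1/\tau$ for time $\tau$, together with free flight. In rescaled time,

$$F^\tau(s)=S_{\tau s}F(0)+\int_0^sS_{\tau(s-r)}\mathcal Q(r,F^\tau(r))\,dr. \tag{15}$$

Strong continuity of $S_t$, dominated convergence, and Gronwall's lemma give $F^\tau\to F$ in $C([0,1];L^1)$ as $\tau\downarrow0$. The convergence is uniform on compact sets of initial data.

*Proof of the upper bound in Theorem B′.* If $f=g$ is spatially uniform, use the zero rate. This covers both $f=M_f$ and $D_\infty=0$. Otherwise, use Lemma A.3 to replace $g$ by a nearby regular target with $\gamma':=H_R(f)-H(g)>0$. If the original gap $\gamma$ is positive, we can arrange $\gamma'\ge\gamma-o(1)$. The change in $D_\infty$ is $o(1)$.

Call $x$ *good* if $X(x,\cdot)$ has finite entropy, the deviation in (14) is at most $\beta$, and $\int|X-Y|\,dv\le D_\infty+\beta$. For all large $T$, the other positions have measure at most $\beta$. They carry mass at most $2\beta$ under each of $X$ and $Y$.

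At a good $x$, apply Proposition C.4 to $X(x,\cdot)/\rho$ and $\widetilde Y/\rho$. By (13), it gives a rate $\lambda^x$ with error less than $\beta$ and cost less than

$$36D_\infty+2160D_\infty^2/\gamma'+o_\beta(1).$$

Continuous compactly supported rates form a separable set in the supremum norm. The error and cost are continuous in that norm. We may therefore choose $\lambda^x$ measurably from a countable list. Keep finitely many rates that cover all but measure $\beta$ of the good set, and use zero elsewhere.

Without transport, $\rho$ is constant in time. The bounded rate $(1+\rho)\lambda^x/\rho$ in (2) then steers $X$ to within $O(\beta)$ of $Y$ in $L^1$. Its cost at $x$ is $\rho$ times the cost of the normalized problem. Apply it as a burst starting at time $\theta T$, and fly freely afterwards. By (15), the endpoint and cost converge as $\tau\downarrow0$. Inequality (5) and Section A.3 complete the proof. □

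## E THE NEURAL REALIZATION

*Proof of Theorem A, (ii) implies (i).* Each block conserves $U$. Its pair transition preserves Lebesgue measure on $E^2$, so Jensen's inequality bounds the entropy of the outgoing pair law by $2H(f)$. Both marginals of that law equal the output $f^+$. Superadditivity of $H$ gives $H(f^+)\le H(f)$.

The rate is continuous in the context, uniformly in the query. Each block is therefore continuous in $L^1$, and hence in $\|\cdot\|$ because it conserves energy. Continuity and the order relation pass to uniform limits, since $H$ is lower semicontinuous. □

*Proof of Theorem A, (i) implies (ii).* By (5), it suffices to obtain $L^1$ error $O(\varepsilon)$.

**Step 1: targets.** Use Lemma A.3 to choose regular targets $g=g_f$ within $\varepsilon$ of $G(f)$. Put

$$e(f)=\|f-M_f\|_1+\|G(f)-M_f\|_1.$$

Choose a continuous $\zeta:K\to[0,1]$ that vanishes on $\{e\le\varepsilon\}$ and equals one on $\{e\ge2\varepsilon\}$. The compact set $\{e\ge\varepsilon\}$ contains no Maxwellian. So there are $R$ and $\gamma>0$ with $H_R(f)\ge H(g_f)+\gamma$ on it. Fix $\beta\le\varepsilon$ so small that (13) applies with $C\beta^{1/2}<\gamma$.

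**Step 2: cells.** Choose $T$ so that the integral in (14) is less than $\beta^2/2$ on $K$. Partition $\mathbb T^d$ into small cubes indexed by $\alpha$. Let $Z\subset\mathbb T^d$ be a set of very small measure, specified in Step 4. Let $\Omega_\alpha$ be cube $\alpha$ with $Z$ removed.

On cube $\alpha$, replace $X$ and $Y$ by their averages $X_\alpha,Y_\alpha$ over $\Omega_\alpha$. Take the cubes small enough, and then $|Z|$ small enough. By compactness and the continuity properties in Section A.2, the following hold uniformly on $K$:

- the replacement changes $X$ and $Y$ by at most $\varepsilon$ in norm;
- the integrated deviation is at most $\beta^2$;
- $X$ and $Y$ have mass at most $\varepsilon$ over $Z$.

The set $P=\{(f,\alpha):\operatorname{dev}(X_\alpha,Y_\alpha)\le\beta\}$ is compact. For each $f$, the cubes with $(f,\alpha)\notin P$ have total volume at most $\beta$ and carry mass $O(\varepsilon)$.

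**Step 3: rates that know the input.** On $P$, apply Proposition C.4 to the source and target

$$\frac{X_\alpha}\rho,\qquad\frac{(1-\zeta(f))X_\alpha+\zeta(f)\widetilde Y_\alpha}\rho .$$

They are in the entropy order by (13) and convexity. Divide the resulting weights by $\rho$, and extend them by Tietze's theorem to continuous functions $\psi^i_\alpha:K\to[0,\infty)$. On the collision space $E$, use the reversible rate

$$\sum_{\alpha,i}\psi^i_\alpha(f)\,\frac{\mathbf 1_{\Omega_\alpha}(x)\mathbf 1_{\Omega_\alpha}(y)}{|\Omega_\alpha|}\,\lambda^i(s,c), \tag{16}$$

without transport, starting from $X$.

The average over each $\Omega_\alpha$ solves the homogeneous equation with rate $\sum_i\psi^i_\alpha(f)\lambda^i$. Given this average, the densities at all $x\in\Omega_\alpha$ solve one linear Markov forward equation, which the average also solves. Their $L^1$ distance from the average cannot increase. Each cell also keeps its mass, so the cells outside $P$ contribute error $O(\varepsilon)$.

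The endpoint is therefore within $O(\varepsilon)$ of $(1-\zeta)X+\zeta Y$. Free flight for time $(1-\theta)T$ takes this to $(1-\zeta)S_Tf+\zeta g_f$, which is within $O(\varepsilon)$ of $G(f)$. Indeed, if $\zeta<1$, both $S_Tf$ and $G(f)$ are within $2\varepsilon$ of $M_f$.

**Step 4: rates that read only the current context.** We choose $Z$ so that $f\mapsto\mathbf 1_ZX$ is injective on $K$. For each $l\ge1$, the differences of two elements of $S_{\theta T}K$ with $L^1$ norm at least $1/l$ form a compact set. Take periodic stripes of small volume fraction $\delta2^{-l}$. As their period tends to zero, their indicators converge weak-star to that fraction. For a sufficiently small period, none of these differences vanishes on the stripes. Let $Z$ be the union of the stripes over $l$, so that $|Z|\le\delta$.

The functions $f\mapsto\int\mathbf 1_Z\varphi X$, with $\varphi\in C_c(E)$, separate the points of $K$. By Stone–Weierstrass, each weight $\psi^i_\alpha$ is uniformly approximated by a bounded nonnegative Lipschitz function of finitely many of them. Under (16), no particle over $Z$ collides, so these moments stay constant. They can therefore be read from the current density. Lemma A.1 controls the error from changing the weights.

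Next, replace $\mathbf 1_Z$ and $\mathbf 1_{\Omega_\alpha}$ by continuous $[0,1]$-valued functions converging to them almost everywhere. The constants in Lemma A.1 stay bounded, and the residuals tend to zero uniformly on the compact family of trajectories. Insert the resulting rate as a short burst at time $\theta T$, using (15).

We obtain a bounded continuous reversible rate $\lambda(t,\mu,x,y,c)$. It has compact support in the velocities and is a Lipschitz function of finitely many $C_c(E)$ moments of the context $\mu$. With free flight, its solution ends within $O(\varepsilon)$ of $G(f)$ at time $T$, for every $f\in K$.

**Step 5: attention and finite depth.** We use Theorem 1 of Furuya et al. (2025), in the external-query form of Anonymous (2027, Lemma A.1). For compact Euclidean sets $\mathsf X,\mathsf Q$, every continuous real function on $\mathcal P(\mathsf X)\times\mathsf Q$ is a uniform limit of attention modules. Here $\mathcal P(\mathsf X)$ has the weak topology. The embedding dimension and number of heads depend only on the ambient dimensions.

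Clipping the context and query velocities to a large ball does not change $\lambda$. So a module approximates $\lambda$ to any uniform accuracy $\epsilon$. Clipping its output and averaging over exchange and reversal do not increase the error.

Let $h=T/L$. Average the acceptance probability over the rotation, given the collision. A block then sends $f$ to $S_hf+Q_{\mathsf p}(S_hf)$, where $\mathsf p$ is reversible and $|\mathsf p-h\lambda|\le h\epsilon+Ch^2$.

The comparison map $f\mapsto S_hf+hQ_{\lambda(t,S_hf)}(S_hf)$ is $(1+Ch)$-Lipschitz on probability densities. Along the exact solutions, its local error is $o(h)$, uniformly on $K$. This follows from Duhamel's formula and the uniform continuity of $(s,t,f)\mapsto S_sQ_{\lambda(t,f)}(f)$ on compact sets.

The discrete Gronwall inequality bounds the additional endpoint error by $C_T\epsilon+o(1)$ as $L\to\infty$. Choosing $\epsilon$ small and $L$ large completes the proof. □
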